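\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\qquad$\square$\medskip}

\begin{document}

\title{On the recovery of a matrix polynomial from its distances to matrix polynomials with two prescribed eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a matrix polynomial $P(\lambda)$, a weighted spectral norm distance to the matrix polynomials with two prescribed eigenvalues $\mu_1,\mu_2$ was introduced and estimated by Kokabifar, Loghmani, Nazari and Karbassi. The analogous distance for one eigenvalue describes the pseudospectra, which need not determine even the norms of the powers of a nonderogatory matrix. We show that a second eigenvalue supplies the missing information. For \emph{every} nonderogatory matrix $A$, and for all but finitely many ratios of the two weights, the distance from $\lambda I-A$, as a function of $\mu_1,\mu_2$, determines $A$ up to unitary similarity and transposition of direct summands. Hence it determines the singular values of every polynomial in $A$. This fails if eigenvalues of geometric multiplicity two are allowed. The result rests on a uniqueness theorem, valid for almost all weights, for nonderogatory matrix polynomials with nonsingular leading coefficient and irreducible singular value polynomial. When only the constant coefficient is perturbed, uniqueness is proved provided that the eigenvalues are simple and that no two right, and no two left, eigenvectors are orthogonal.
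\end{abstract}

\section{Introduction and preliminaries}

Let $A$ be an $n\times n$ complex matrix. In 1999, Malyshev \cite{malyshev} computed its spectral norm distance to the matrices with a prescribed multiple eigenvalue. Lippert \cite{lippert} and Gracia \cite{gracia} treated two prescribed eigenvalues. For matrix polynomials with weighted perturbations of all coefficients, bounds were given by Papathanasiou and Psarrakos \cite{papa} for a multiple eigenvalue, and by Kokabifar, Loghmani, Nazari and Karbassi \cite{klnk} for two distinct eigenvalues; see also Karow and Mengi \cite{karow}. These works go from the matrix polynomial to the distance. Here we go in the opposite direction.

For one prescribed eigenvalue, the sublevel sets of the distance are the pseudospectra. In 1993, Greenbaum and Trefethen \cite{gt} asked whether they determine the norms $\|f(A)\|$ of the polynomials in $A$, and showed that they do not. In 2009, Fortier Bourque and Ransford \cite{fbr} added to the data all singular values of $zI-A$, for all $z$. Outside an exceptional set of matrices, these data leave finitely many unitary similarity classes. However, they found two nonderogatory $4\times4$ matrices with the same data whose squares have different norms. Ransford and Rostand \cite{rr} gave a counterexample with simple eigenvalues. For arbitrary matrices, the enlarged data determine the similarity class \cite{agv}, and they determine $\|f(A)\|$ up to a factor $\sqrt{n-2}$ when $n\ge4$ \cite{rw}.

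In this paper we show that the distance of \cite{klnk} gives an exact positive answer, with no exceptional nonderogatory matrices. For each such matrix, and all but finitely many ratios of the weights, it determines the matrix up to unitary similarity and transposition of direct summands (Theorem \ref{matrix}). The underlying result, Theorem \ref{main}, concerns nonderogatory matrix polynomials for which the polynomial $\Gamma_P$ defined below is irreducible, and holds for almost all weights. We do not know whether exceptional weights really occur. The classical choice, in which only the constant coefficient varies, is treated in Theorem \ref{classical} for simple eigenvalues and pairwise nonorthogonal left and right eigenvectors.

The main idea is to fix the first eigenvalue, take all the smallest perturbations that produce it, and ask where the second eigenvalue can lie. The equation of the boundary of this region records the angles between singular vectors of $P(\lambda)$ at different points. Section 2 contains the lemmas on singular vectors. In Section 3 the equation is computed and is recovered from the distance. The theorems are proved in Section 4, and Section 5 contains examples.

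Throughout, $n\ge2$, $m\ge1$, $N=mn$, and
\begin{equation}\label{P}
P(\lambda)=A_m\lambda^m+\dots+A_1\lambda+A_0,\qquad A_j\in\C^{n\times n},\quad \det A_m\ne0 .
\end{equation}
The letter $Q$ denotes a second polynomial of the form (\ref{P}), with the same $m$ and $n$, and a tilde marks quantities attached to $Q$. We write $\chi=\det P$ and $\Theta=P^{-1}$. For a rational matrix function $M$, we put $M^\sharp(\zeta)=M(\bar\zeta)^*$. The norm is the spectral norm, and $s_n(\cdot)$ is the smallest singular value. The polynomial $P$ is \emph{nonderogatory} if $\operatorname{rank}P(z)\ge n-1$ for all $z$. It is \emph{unitarily equivalent} to $Q$ if $Q=UPV$ with constant unitary $U,V$.

\begin{definition}[\cite{klnk}]
Let $w=\{\omega_0,\dots,\omega_m\}$ be nonnegative weights with $\omega_0>0$, and let $w(\lambda)=\sum\omega_j\lambda^j$. For $\mu_1\ne\mu_2$, the distance $\D_w(P,\mu_1,\mu_2)$ is the least $\varepsilon\ge0$ for which some polynomial
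\[
P(\lambda)+\sum_{j=0}^m\Delta_j\lambda^j,\qquad \|\Delta_j\|\le\varepsilon\omega_j,
\]
is singular at both $\mu_1$ and $\mu_2$. This function of $(\mu_1,\mu_2)$ is denoted by $\D_w(P)$.
\end{definition}

Clearly $\D_w(P)$ is unchanged by unitary equivalence and by transposition.

\begin{definition}
For independent variables $z,\zeta,s$, let
\[
T=P^\sharp(\zeta)P(z)-sI,\qquad T'=P(z)P^\sharp(\zeta)-sI .
\]
The \emph{singular value polynomial} of $P$ is $\Gamma_P(z,\zeta,s)=\det T=\det T'$.
\end{definition}

The equality $\Gamma_P=\Gamma_Q$ means that $P(z)$ and $Q(z)$ have the same singular values for all $z$. In that case $\tilde\chi$ is a constant multiple of $\chi$, and $Q$ is nonderogatory if $P$ is.

\section{Properties of $s_n(P(\mu))$ and its singular vectors}

In Sections 2--4, $P$ is nonderogatory. Let $\lambda_1,\dots,\lambda_d$ be its distinct eigenvalues, with right and left eigenvectors $x_j,y_j$. Thus $\adj P(\lambda_j)$ is a nonzero multiple of $x_jy_j^*$.

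On a small punctured disc $\mathcal U_j\not\ni0$ centred at $\lambda_j$, the singular value $\sigma=\sigma(\mu)=s_n(P(\mu))$ is positive and simple. Let $v=v(\mu)$ and $u=u(\mu)$ be unit vectors with $P(\mu)v=\sigma u$ and $P(\mu)^*u=\sigma v$. At the point $(z,\zeta,s)=(\mu,\bar\mu,\sigma^2)$,
\begin{equation}\label{adj}
\adj T=\delta\, vv^*,\qquad \adj T'=\delta\, uu^*,\qquad \delta=-\partial_s\Gamma_P>0 .
\end{equation}
Hence $vv^*$, $uu^*$, $\sigma uv^*=P(\mu)vv^*$ and $\sigma vu^*=P(\mu)^*uu^*$ are rational in $\mu,\bar\mu,\sigma^2$. Since $0$ is a simple eigenvalue of $P(\lambda_j)^*P(\lambda_j)$, these four matrices and $\sigma^2$ extend to holomorphic functions of $(\mu,\nu)$ near $(\lambda_j,\bar\lambda_j)$, where $\nu$ replaces $\bar\mu$. We use the same symbols for the extensions.

\begin{lemma}\label{factors}
The polynomial $\Gamma_P$ is a product of distinct irreducible factors $\Gamma_1,\dots,\Gamma_q$, and the spectrum has a partition into nonempty sets $\Sigma_1,\dots,\Sigma_q$ with the following properties.

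\emph{1.} Let $\lambda_j\in\Sigma_k$. A polynomial vanishes at $(\mu,\bar\mu,\sigma^2)$ for all $\mu$ in a nonempty open subset of $\mathcal U_j$ if and only if it is divisible by $\Gamma_k$.

\emph{2.} If $x_i^*x_j\neq0$ and $y_i^*y_j\ne0$, then $\lambda_i$ and $\lambda_j$ lie in the same set $\Sigma_k$.

\emph{3.} If $P(\lambda)=\lambda I-A$, then $A$ is an orthogonal direct sum of matrices $A^{(k)}$ with spectra $\Sigma_k$, and $\Gamma_{\lambda I-A^{(k)}}$ is a constant multiple of $\Gamma_k$.
\end{lemma}

\pf The coefficient of $s^n$ in $\Gamma_P$ is $(-1)^n$. So each irreducible factor $\Gamma_k$ has positive degree and constant leading coefficient in $s$. For $\zeta=\bar z$ its roots are squared singular values of $P(z)$, which tend to infinity with $z$. Hence $\Gamma_k(z,\zeta,0)$ is a nonconstant divisor of $\chi(z)\chi^\sharp(\zeta)$, and the set $\Sigma_k=\{\lambda_j:\Gamma_k(\lambda_j,\bar\lambda_j,0)=0\}$ is nonempty.

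As $s=0$ is a simple root of $\Gamma_P(\lambda_j,\bar\lambda_j,s)$, exactly one factor, counted with multiplicity, vanishes there. This factor has the root $\sigma^2$ on $\mathcal U_j$. A polynomial not divisible by it has a nonzero resultant with it in $s$, and this resultant cannot vanish at $(\mu,\bar\mu)$ on an open set. This proves part 1.

Next,
\[
\tr\Theta(z)\Theta^\sharp(\zeta)=-\sum_k\frac{\partial_s\Gamma_k(z,\zeta,0)}{\Gamma_k(z,\zeta,0)},
\]
and the $k$th denominator contains only factors $z-\lambda$ and $\zeta-\bar\lambda$ with $\lambda\in\Sigma_k$. If $\lambda_i,\lambda_j$ lie in different sets, the Laurent expansion at $(\lambda_i,\bar\lambda_j)$ therefore has no term with two negative exponents. The product of the leading terms of $\Theta$ and $\Theta^\sharp$ contributes a nonzero multiple of $(y_i^*y_j)(x_j^*x_i)$, which gives part 2.

For $P=\lambda I-A$, the double residues give $\tr R_k(I-R_k)^*=0$, where $R_k$ is the spectral projection for $\Sigma_k$. Thus $\tr R_kR_k^*=\operatorname{rank}R_k$. The nonzero singular values of a projection are at least $1$, so $\|R_k\|=1$ and $R_k$ is orthogonal. Part 3 follows.\epf

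Part 2 is a convenient test: $\Gamma_P$ is irreducible whenever the pairs described there connect the spectrum.

When $\Gamma_P$ is irreducible, we work on $\mathcal U_1$ with the fields of functions
\[
\K=\C(\mu,\bar\mu,\sigma^2),\qquad \F=\K(|\mu|).
\]
By Lemma \ref{factors}, $\K$ is the function field of the surface $\Gamma_P=0$, and
\begin{equation}\label{inj}
\text{a polynomial in $z,\zeta,s$ of degree less than $n$ in $s$ is determined by its image in $\K$.}
\end{equation}
For $x\ne0$, the polynomial $x^*(\adj T)x$ has degree exactly $n-1$ in $s$. So by (\ref{adj}), $v^*x\ne0$ on a dense open subset of $\mathcal U_1$, and likewise $u^*x\ne0$. Define
\[
G(z)=\sigma\, v^*\Theta(z)u\in\K(z).
\]
Then $G(\mu)=1$ and $G(z)=O(z^{-m})$ at infinity. Moreover, $\chi G$ is a polynomial and
\begin{equation}\label{full}
(\chi G)(\lambda_j)=\mathrm{const}\cdot\sigma\,(v^*x_j)(y_j^*u)\ne0\quad\text{in }\K,\qquad j=1,\dots,d .
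\end{equation}

The next lemma will be our test for unitary equivalence.

\begin{lemma}\label{rigid}
Let $X,Y$ be matrices with $n$ rows such that $X^*x_j\ne0$ and $y_j^*Y\ne0$ for all $j$. Suppose that the functions
\[
X^*\Theta(z)\Theta^\sharp(\zeta)X,\qquad Y^*\Theta^\sharp(\zeta)\Theta(z)Y,\qquad X^*\Theta(z)Y
\]
coincide with those formed from $Q$ and some $\tilde X,\tilde Y$. Then $Q$ is unitarily equivalent to $P$.
\end{lemma}

\pf If $M$ is a matrix polynomial and $X^*\Theta M$ has no poles, then $\Theta M$ has none. Indeed, the columns of the leading Laurent coefficient at a pole $\lambda_j$ would be multiples of $x_j$. The analogous statement holds for $M\Theta Y$. In particular, $X^*\Theta a\equiv0$ or $a^*\Theta Y\equiv0$ forces a constant vector $a$ to be zero.

The first function is the Gram matrix of the columns of the matrices $\Theta(z)^*X$. Hence $\tilde\Theta(z)^*\tilde X=U\Theta(z)^*X$ for a unitary $U$. Replacing $Q,\tilde Y$ by $U^*Q,U^*\tilde Y$, we may assume that $\tilde X^*\tilde\Theta=X^*\Theta$. Then $X^*\Theta Q=\tilde X^*$, so $W=\Theta Q$ has no poles. It is bounded at infinity, hence constant, and $Q=PW$.

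The third function now gives $X^*\Theta(\tilde Y-Y)=0$, so $\tilde Y=Y$. The second gives
\[
Y^*\Theta^\sharp(\zeta)\bigl((WW^*)^{-1}-I\bigr)\Theta(z)Y=0 .
\]
The columns of the matrices $\Theta(z)Y$ span $\C^n$, so $W$ is unitary.\epf

\begin{lemma}\label{finite}
Let $\Gamma_P$ be irreducible. The polynomials $Q$ with $\Gamma_Q=\Gamma_P$ and $\tilde G=G$ form finitely many unitary equivalence classes.
\end{lemma}

\pf Put $X=[x_1\cdots x_d]$ and $Y=[y_1\cdots y_d]$, and consider the $2d\times2d$ polynomial matrix
\[
M=\begin{bmatrix}X^*(\adj T)X&X^*(\adj T)P^\sharp(\zeta)Y\\ Y^*P(z)(\adj T)X& s\,Y^*(\adj T')Y\end{bmatrix}.
\]
By (\ref{adj}), its value at $(\mu,\bar\mu,\sigma^2)$ is $\delta\, pp^*$, where $p$ is the column with blocks $X^*v$ and $\sigma Y^*u$. Thus its entries are nonzero in $\K$, where they satisfy
\begin{equation}\label{rel}
M_{jj}M_{d+j,d+j}=M_{j,d+j}M_{d+j,j},\qquad M_{kl}M_{lk}=M_{kk}M_{ll}.
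\end{equation}
The same holds for the matrix $\tilde M$ of each $Q$ in question. By (\ref{full}), the entries $\tilde M_{j,d+j}$ and $\tilde M_{d+j,j}$ are independent of $Q$ up to constant factors.

Take divisors on the normalization of the projective closure of $\{\Gamma_P=0\}$. The entries have degrees bounded in terms of $m$ and $n$. So there is a divisor $E$, independent of $Q$, such that every $\operatorname{div}\tilde M_{kl}+E$ is effective. An effective divisor is a sum of two effective divisors in finitely many ways. Hence (\ref{rel}) leaves finitely many possibilities for the divisors, first of the diagonal entries and then of all entries.

It remains to show that two polynomials of the family with the same divisors are unitarily equivalent. Call them $P$ and $Q$. Then $\tilde M_{kl}=t_{kl}M_{kl}$ in $\K$, with nonzero constants $t_{kl}$. Evaluation at one point where $p$ has no zero entry shows that $t_{kl}=t_k\bar t_l$. After rescaling the columns of $\tilde X$ and $\tilde Y$, we have $\tilde M=M$ over $\K$. By (\ref{inj}), applied after cancelling $s$ in the last block, this is a polynomial identity. Dividing by $\Gamma_P$ and setting $s=0$ gives the hypotheses of Lemma \ref{rigid}.\epf

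\section{Smallest perturbations and the location of the second eigenvalue}

For $\mu\in\mathcal U_j$, define
\[
\varepsilon=\frac{\sigma}{w(|\mu|)},\qquad \kappa=\frac{|\mu|}{\mu},\qquad c(z)=\varepsilon\, w(\kappa z),\qquad P_\mu(z)=P(z)-c(z)uv^* .
\]
The coefficients of $P_\mu-P$ have norms $\varepsilon\omega_0,\dots,\varepsilon\omega_m$, and $P_\mu(\mu)v=0$. By the triangle inequality, no smaller value of $\varepsilon$ allows the eigenvalue $\mu$. This construction is standard; see \cite{th,blp}.

\begin{lemma}\label{one}
If $\D_w(Q)=\D_w(P)$, then $\Gamma_Q=\Gamma_P$.
\end{lemma}

\pf We claim that $\inf_{z\ne\mu}\D_w(P,\mu,z)=\varepsilon$ whenever $\varepsilon\omega_m<s_n(A_m)$. Choose $z_0\ne\mu$, a vector $x$ independent of $v$, and a constant matrix $E$ with $Ev=0$ and $Ex=-P_\mu(z_0)x$. The polynomial $\det(P_\mu+tE)$ vanishes at $\mu$ and has degree $N$, with leading coefficient independent of $t$. The condition that all its roots equal $\mu$ is algebraic in $t$ and fails at $t=1$. So it fails for arbitrarily small $t$, and the claim follows.

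This argument works with any pair of singular vectors for the smallest singular value, so it applies to $Q$ too. Near an eigenvalue of $P$, the hypothesis first gives $s_n(Q(\mu))\le\sigma(\mu)$. The claim for $Q$ then gives equality. By Lemma \ref{factors}, $\Gamma_P$ divides $\Gamma_Q$, and both have the leading term $(-s)^n$ in $s$.\epf

We now study the set of possible second eigenvalues,
\[
\Omega_\mu=\{z\ne\mu:\ \D_w(P,\mu,z)=\varepsilon\}.
\]
If $\mu$ is close enough to $\lambda_j$, this set lies in any given neighbourhood of the spectrum of $P$. Put
\[
\Pi_u=I-uu^*,\qquad \Pi_v=I-vv^*,\qquad Z(z)=\Pi_vP_\mu(z)^{-1}\Pi_u .
\]

\begin{lemma}\label{omega}
A point $z\ne\mu$ lies in $\Omega_\mu$ if and only if $\det P_\mu(z)=0$ or $\varepsilon w(|z|)\|Z(z)\|\ge1$.
\end{lemma}

\pf Suppose that $\|\Delta_j\|\le\varepsilon\omega_j$ and that a unit vector $x$ satisfies $P(\mu)x=-\sum\mu^j\Delta_jx$. Then equality holds throughout in
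\[
\sigma\le\|P(\mu)x\|\le\sum_j|\mu|^j\|\Delta_jx\|\le\varepsilon w(|\mu|)=\sigma .
\]
So $x$ is a multiple of $v$, and $\Delta_jv=-\varepsilon\omega_j\kappa^ju$. Since $\Delta_j$ attains its norm at $v$,
\[
\Delta_j=\varepsilon\omega_j(E_j-\kappa^juv^*),\qquad E_j=\Pi_uE_j\Pi_v,\quad \|E_j\|\le1 .
\]
Conversely, every such choice is admissible and produces the eigenvalue $\mu$. The values of these perturbed polynomials at $z$ are exactly the matrices $P_\mu(z)+\varepsilon w(|z|)E$ with $E=\Pi_uE\Pi_v$ and $\|E\|\le1$. If $P_\mu(z)$ is invertible, such a matrix is singular precisely when $I+\varepsilon w(|z|)Z(z)E$ is singular. The assertion follows.\epf

\begin{definition}
For $\rho^2=z\zeta$ and $r=\varepsilon w(\rho)$, let
\begin{equation}\label{Phi}
\Phi=\det\begin{bmatrix}P_\mu(z)&r\Pi_u\\ r\Pi_v&P_\mu^\sharp(\zeta)\end{bmatrix}
=\det P_\mu(z)\,\det P_\mu^\sharp(\zeta)\,\det\bigl(I-r^2Z^\sharp(\zeta)Z(z)\bigr).
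\end{equation}
\end{definition}

Every boundary point $z\ne\mu$ of $\Omega_\mu$ gives a zero $(z,\bar z,|z|)$ of $\Phi$. Indeed, if $\Phi$ is nonzero there, then either $Z$ has a pole at $z$, or $P_\mu(z)$ is invertible and $r\|Z(z)\|\ne1$. In both cases Lemma \ref{omega} shows that $z$ is not a boundary point.

The block matrix in (\ref{Phi}) annihilates $(v,0)$ at $z=\mu$ and $(0,u)$ at $\zeta=\bar\mu$. So $(z-\mu)(\zeta-\bar\mu)$ divides $\Phi$. With $z=\xi^2$, $\zeta=\eta^2$ and $\rho=\xi\eta$, the function $\Phi$ is a polynomial of degree at most $2N$ in each of $\xi,\eta$. It is invariant under $(\xi,\eta)\mapsto(-\xi,-\eta)$. It is also \emph{symmetric}, meaning invariant under conjugating the coefficients and exchanging the two variables. As $\mu\to\lambda_j$, it tends to $\chi(z)\chi^\sharp(\zeta)$.

For a second expression, note that the block matrix equals
\[
\begin{bmatrix}P(z)&rI\\ rI&P^\sharp(\zeta)\end{bmatrix}
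-\begin{bmatrix}u&0\\0&v\end{bmatrix}
\begin{bmatrix}c&r\\ r&c^\sharp\end{bmatrix}
\begin{bmatrix}v^*&0\\0&u^*\end{bmatrix},
\]
where $c=c(z)$ and $c^\sharp=c^\sharp(\zeta)$. With $s=r^2$, the first term has determinant $\Gamma_P$ and inverse
$\left[\begin{smallmatrix}T^{-1}P^\sharp&-rT^{-1}\\ -rT'^{-1}&PT^{-1}\end{smallmatrix}\right]$. Put
\[
a=v^*T^{-1}v,\qquad b=u^*T'^{-1}u,\qquad g=v^*T^{-1}P^\sharp(\zeta)u,\qquad h=u^*P(z)T^{-1}v .
\]
The determinant formula for a rank two update gives
\begin{equation}\label{Psi}
\frac{\Phi}{\Gamma_P}=1-cg-c^\sharp h+s(a+b)+(cc^\sharp-s)(gh-sab),\qquad s=r^2 .
\end{equation}

The boundary of $\Omega_\mu$ need not meet every component of the curve $\Phi=0$. The following lemma is used to rule out such hidden components. We need Bertini's theorem in two forms, for regular functions $f_1,\dots,f_m$ on an irreducible complex variety $V$.

(B1) If $\C(f_1,\dots,f_m)$ has transcendence degree at least two, then $\{\omega_0+\sum\omega_jf_j=0\}$ is irreducible for all $(\omega_j)$ outside a proper algebraic set \cite[Theorem 6.3]{jou}.

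(B2) If $f_1$ is nonconstant and $\C(f_1)$ is algebraically closed in $\C(V)$, then all but finitely many fibres of $f_1$ are irreducible \cite[Chapter II, \S6.3]{sha}.

\begin{lemma}\label{irr}
Let $\Gamma_P$ be irreducible. For all weights outside a proper algebraic set, the polynomial $F(z)=\det P_\mu(z)/(z-\mu)$ is irreducible over $\F$, has degree $N-1$, and satisfies $F(0)F(\mu)\ne0$.
\end{lemma}

\pf Since
\begin{equation}\label{det}
\det P_\mu(z)=\chi(z)\Bigl(1-\frac{w(\kappa z)}{w(|\mu|)}\,G(z)\Bigr),
\end{equation}
we have $w(|\mu|)F=\sum\omega_jF_j$, where $F_j=\kappa^j\chi\,(\mu^j-z^jG)/(z-\mu)$. These are polynomials of degree at most $N-1$, and $F_0$ has degree $N-1$. By (\ref{full}), $F_0$ is coprime to $\chi$. Hence it is coprime to $F_1=\kappa(zF_0-\chi)$, and
\[
\psi=F_1/F_0=\kappa\,(z-\chi/F_0)
\]
has degree $N-1$ as a rational function of $z$. Coprimality also shows that, outside a proper algebraic set of weights, $F$ has degree $N-1$, is squarefree, is coprime to $F_0$, and satisfies $F(0)F(\mu)\ne0$.

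We show that $\C(\psi)$ is algebraically closed in $\F(z)$. The polynomial $(z-\lambda_1)F_0-\chi$ is nonzero. Let $e$ be one of its nonzero coefficients. It is holomorphic in $(\mu,\nu)$, and it vanishes on $\mu=\lambda_1$, where $P(\mu)vv^*=0$ and so $G=0$.

The element $e$ is transcendental over $\C(\kappa)$. Otherwise, since $\kappa^2=\nu/\mu$, there would be a relation $\sum p_k(\nu/\mu)e^k=0$ with polynomials $p_k$ and $p_0\ne0$. Letting $\mu\to\lambda_1$ on the lines $\nu=t\mu$ would give $p_0(t)=0$ for infinitely many $t$.

Consequently, $\F$ has a valuation that is trivial on $\C(\kappa)$ and negative at $e$. Let $\Bbbk$ be its residue field. Extend it to $\F(z)$ by assigning to a polynomial the least value of its coefficients; the residue field becomes $\Bbbk(z)$. The value of $F_0$ is negative, so $\psi$ has residue $\kappa z$. The valuation is therefore trivial on $\C(\psi)$, and hence on the algebraic closure $L$ of $\C(\psi)$ in $\F(z)$. Taking residues embeds $L$ in $\Bbbk(z)=\Bbbk(\kappa z)$, in which $\C(\kappa z)$ is algebraically closed. Thus $L=\C(\psi)$.

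Let $V_0$ be an affine variety with function field $\F$ on which the coefficients of all $F_j$ are regular. Take $V=\{F_0\ne0\}\subset V_0\times\C$ and $f_j=F_j/F_0$. If (B1) does not apply, then each $f_j$ is a rational function of $\psi$. As $\deg F_j\le N-1$, comparison of degrees and denominators shows that this function is affine. The zero set of $F$ is then a fibre of $\psi$, and (B2) applies. In both cases the zero set of $F$ in $V$ is irreducible for weights outside a proper algebraic set.

A nontrivial factorization of $F$ over $\F$ has coprime factors, both coprime to $F_0$. Over a dense open subset of $V_0$, it would split the zero set into two disjoint nonempty closed sets. So $F$ is irreducible.\epf

Call the weights \emph{regular} if the conclusions of Lemma \ref{irr} hold, $\omega_m\ne0$, and no root $\rho_0$ of $w(\lambda)$ satisfies $\rho_0^2=\lambda_j\bar\lambda_k$ for any $j,k$. These conditions are invariant under scaling of $w$. So they hold outside the zero set of a nonzero homogeneous polynomial $H_0(\omega_0,\dots,\omega_m)$, which depends only on $P$.

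\begin{lemma}\label{equal}
Let $\Gamma_Q=\Gamma_P$ be irreducible and let $w$ be regular. If $\tilde\Omega_\mu=\Omega_\mu$ for all $\mu\in\mathcal U_1$ close to $\lambda_1$, then $\tilde\Phi=\Phi$ and $\tilde G=G$.
\end{lemma}

\pf By (\ref{adj}) and (\ref{Psi}), the polynomials $\Phi_1=\Phi/\bigl((\xi^2-\mu)(\eta^2-\bar\mu)\bigr)$ and $\tilde\Phi_1$ lie in $\F[\xi,\eta]$. We first show that they have a common factor.

For $\mu$ in a nonempty open set close to $\lambda_1$ we have $F(\mu)\ne0$. Then $\mu$ is a simple eigenvalue of $P_\mu$, and $u^*P_\mu'(\mu)v\ne0$. If $Z$ were identically zero, the range of $\Pi_u$ would be spanned by $P_\mu(z)v$, giving $u^*P_\mu(z)v\equiv0$. So $Z\not\equiv0$. Since $Z$ vanishes at infinity, it has a pole. Thus the bounded set $\Omega_\mu$ has interior points, and therefore infinitely many boundary points. These give common zeros of $\Phi_1$ and $\tilde\Phi_1$ with infinitely many values of $\xi$. The resultant in $\eta$ vanishes for all these $\mu$, hence in $\F[\xi]$.

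The greatest common divisor $\Lambda$ of $\Phi_1,\tilde\Phi_1$ over $\F$ is thus nonconstant. Up to scalar factors, it inherits their two symmetries. So it is even or odd, and it has the same degree $l\ge1$ in $\xi$ and in $\eta$.

Let $\rho_0$ be a root of $w(\lambda)$; it is nonzero. On the curve $\xi\eta=\rho_0$ we have $r=0$, and therefore
\begin{equation}\label{restr}
\xi^{2N-2}\Phi_1(\xi,\rho_0/\xi)=F(z)\widehat F(z),\qquad \widehat F(z)=z^{N-1}F^\sharp(\rho_0^2/z).
\end{equation}
Both $F$ and $\widehat F$ are irreducible of degree $N-1$, with nonzero constant terms. The left side therefore contains the lowest and highest powers of $\xi$ allowed by the degrees of $\Phi_1$. The same must hold for its factor $\xi^l\Lambda(\xi,\rho_0/\xi)$. By parity, this factor is a polynomial of degree $l$ in $z$. Hence either $l=2N-2$, or it is proportional to $F$ or to $\widehat F$.

The second alternative is impossible. Let $\mu\to\lambda_1$ along a sequence on which $\Lambda$ and its cofactor are defined and, after normalization, converge. The limit of $\Phi_1$ is a product of a polynomial in $\xi$ and one in $\eta$, each of full degree $2N-2$. So the limit of $\Lambda$ is such a product with both degrees equal to $l$. Thus $l$ zeros of $\xi^l\Lambda(\xi,\rho_0/\xi)$ tend to the set $\{\xi^2=\lambda_j\}$, and $l$ zeros tend to the set $\{\xi^2=\rho_0^2/\bar\lambda_k\}$ on the Riemann sphere. These sets are disjoint by regularity. But all zeros of $F(\xi^2)$ tend to the first set, and all zeros of $\widehat F(\xi^2)$ tend to the second.

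Hence $l=2N-2$, and $\tilde\Phi$ is a multiple of $\Phi$ by an element of $\F$. At $(z,\zeta,\rho)=(\rho_0/\kappa,\rho_0\kappa,\rho_0)$ we have $c=c^\sharp=r=0$. There both polynomials equal $\Gamma_P(z,\zeta,0)$, which is nonzero in $\F$. So $\tilde\Phi=\Phi$.

Finally, for $\mu$ close to $\lambda_1$, the zeros of (\ref{restr}) near the spectrum are exactly those of $F$, and the same is true for $Q$. So $\det Q_\mu/\tilde\chi$ and $\det P_\mu/\chi$ are proportional. By (\ref{det}), both equal $1$ at $z=\rho_0/\kappa$. Hence they coincide, and $\tilde G=G$.\epf

\section{Recovery of $P(\lambda)$ from $\D_w(P,\mu_1,\mu_2)$}

For regular weights, Lemmas \ref{finite} and \ref{equal} leave a finite list of candidates for $Q$, and the list does not depend on the weights. It remains to separate the candidates from one another, and for this we may vary the weights.

\begin{lemma}\label{all}
Let $\Gamma_Q=\Gamma_P$ be irreducible. If $\tilde\Phi=\Phi$ on $\mathcal U_1$ for all weights $\{1,\tau,0,\dots,0\}$ with $\tau>0$, then $Q$ is unitarily equivalent to $P$ or to $P^T$.
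\end{lemma}

\pf Fix $\mu$ and put $\theta=\tau|\mu|/(1+\tau|\mu|)$, $x=z/\mu-1$ and $y=\zeta/\bar\mu-1$. Then
\[
c=\sigma(1+\theta x),\qquad c^\sharp=\sigma(1+\theta y),\qquad r=\sigma\bigl(1+\theta(\rho/|\mu|-1)\bigr).
\]
The identity $\tilde\Phi=\Phi$ is polynomial in $\theta$, so it holds for all complex $\theta$.

For fixed $(z,\zeta,s)$, the right side of (\ref{Psi}) is a polynomial of degree at most two in $\theta$. It takes the same value for $P$ and $Q$ whenever $r^2=s$, that is, at
\[
\theta=\frac{\pm\sqrt s/\sigma-1}{\pm\sqrt{z\zeta}/|\mu|-1}
\]
with independent signs. For generic $(z,\zeta,s)$ these are four distinct numbers, so the two polynomials coincide. Comparing the coefficients of $\theta^2$, $\theta$ and $1$ in turn, we find that
\begin{equation}\label{three}
gh-sab,\qquad xg+yh,\qquad s(a+b)-\sigma(g+h)
\end{equation}
are the same for $P$ and $Q$, as rational functions of three independent variables $z,\zeta,s$.

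Take $z\in\mathcal U_1$ and $\zeta=\bar z$, and put $\alpha=v(\mu)^*v(z)$ and $\beta=u(\mu)^*u(z)$. At $s=\sigma(z)^2$, the residues of $-a,-b,-g,-h$ are $|\alpha|^2$, $|\beta|^2$, $\sigma(z)\alpha\bar\beta$ and $\sigma(z)\bar\alpha\beta$. So (\ref{three}) shows that
\[
\operatorname{Re}\bigl((z/\mu-1)\alpha\bar\beta\bigr)\quad\text{and}\quad
\sigma(z)\bigl(|\alpha|^2+|\beta|^2\bigr)-2\sigma(\mu)\operatorname{Re}(\alpha\bar\beta)
\]
are the same for $P$ and $Q$. So is the second expression with $\sigma(z)$ and $\sigma(\mu)$ interchanged, since $z$ and $\mu$ may exchange roles. The pairs with $\sigma(z)\ne\sigma(\mu)$ and $z/\mu\notin\mathbb R$ are dense. For these pairs, the three expressions determine $|\alpha|^2+|\beta|^2$ and $\alpha\bar\beta$. By continuity, both quantities agree for $P$ and $Q$ on $\mathcal U_1\times\mathcal U_1$. In particular,
\[
\bigl(|\tilde\alpha|^2-|\alpha|^2\bigr)\bigl(|\tilde\alpha|^2-|\beta|^2\bigr)=0 .
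\]

Now fix $\mu$ with $v^*x_j\ne0$ and $y_j^*u\ne0$ for all $j$. The two factors are real analytic in $z$, so one of them vanishes identically. Transposing $Q$ replaces $(\tilde\alpha,\tilde\beta)$ by the complex conjugate of $(\tilde\beta,\tilde\alpha)$. After doing so if necessary, $|\alpha|^2$, $|\beta|^2$ and $\alpha\bar\beta$ all agree for $P$ and $Q$.

By (\ref{adj}), the polynomials $\Gamma_Pa$, $\Gamma_Pb$ and $\Gamma_Pg$ take the values $\delta|\alpha|^2$, $\delta|\beta|^2$ and $\delta\sigma(z)\alpha\bar\beta$ at $(z,\bar z,\sigma(z)^2)$. By (\ref{inj}), they are the same for $P$ and $Q$. Setting $s=0$, we apply Lemma \ref{rigid} with $X=v$ and $Y=u$.\epf

We can now combine the lemmas.

\begin{theorem}\label{main}
Let $P$ be a nonderogatory matrix polynomial as in \emph{(\ref{P})} with $\Gamma_P$ irreducible. There is a nonzero homogeneous polynomial $H(\omega_0,\dots,\omega_m)$, depending only on $P$, with the following property. For all weights with $H(w)\ne0$ and every $Q$ as in \emph{(\ref{P})},
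\[
\D_w(Q)=\D_w(P)\quad\Longleftrightarrow\quad Q\text{ is unitarily equivalent to }P\text{ or to }P^T .
\]
\end{theorem}

\pf Let $Q_1,\dots,Q_p$ represent the classes in Lemma \ref{finite} that contain neither $P$ nor $P^T$. For each $Q_k$, Lemma \ref{all} gives weights and a point $\mu$ for which $\tilde\Phi\ne\Phi$. With this $\mu$ fixed, (\ref{Phi}) shows that the coefficients of $w(|\mu|)^{2n}(\tilde\Phi-\Phi)$ are homogeneous polynomials in the weights. Let $H_k$ be a nonzero one, and put $H=H_0H_1\cdots H_p$.

Suppose that $H(w)\ne0$ and $\D_w(Q)=\D_w(P)$. By Lemma \ref{one},
\begin{equation}\label{local}
\Gamma_Q=\Gamma_P,\qquad \tilde\Omega_\mu=\Omega_\mu\quad\text{for $\mu\in\mathcal U_1$ close to $\lambda_1$.}
\end{equation}
Lemma \ref{equal} gives $\tilde G=G$, so $Q$ belongs to one of the classes in Lemma \ref{finite}. It also gives $\tilde\Phi=\Phi$. Since $\Phi$ is invariant under unitary equivalence and $H_k(w)\ne0$, the class of $Q$ is not that of any $Q_k$. So it contains $P$ or $P^T$. The converse is clear.\epf

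For matrices, the irreducibility assumption can be removed.

\begin{theorem}\label{matrix}
Let $A\in\C^{n\times n}$ be nonderogatory. There is a finite set, depending only on $A$, such that the following holds whenever $\omega_1/\omega_0$ lies outside it. If $B\in\C^{n\times n}$ and $\D_w(\lambda I-B)=\D_w(\lambda I-A)$, then $A$ and $B$ are unitarily similar to direct sums $\bigoplus_k A^{(k)}$ and $\bigoplus_k B^{(k)}$ in which each $B^{(k)}$ is $A^{(k)}$ or its transpose. In particular, $f(A)$ and $f(B)$ have the same singular values for every polynomial $f$.
\end{theorem}

\pf By Lemmas \ref{one} and \ref{factors}, $A$ and $B$ split orthogonally according to the same sets $\Sigma_k$. Corresponding summands have the same irreducible singular value polynomial. Summands of order one are therefore equal.

Consider a summand of order at least two, and let $\mu$ be close to a point of $\Sigma_k$. The vectors $u,v$ lie in the $k$th summand, so $P_\mu$ and $Z$ are block diagonal. Their other blocks are invertible and bounded, respectively, near $\Sigma_k$. By Lemma \ref{omega}, the set $\Omega_\mu$ of $\lambda I-A^{(k)}$ is the part near $\Sigma_k$ of the set $\Omega_\mu$ of $\lambda I-A$. The same holds for $B$.

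Thus the two summands satisfy (\ref{local}), which is all that the proof of Theorem \ref{main} used. Each summand excludes finitely many ratios $\omega_1/\omega_0$, and unitary equivalence of monic pencils is unitary similarity.\epf

These theorems do not say whether a particular set of weights is exceptional. For $w=\{1,0,\dots,0\}$, the case of \cite{gracia,lippert}, we have the following explicit condition.

\begin{theorem}\label{classical}
Let $P$ be as in \emph{(\ref{P})} with $N$ simple eigenvalues, and suppose that $x_i^*x_j\ne0$ and $y_i^*y_j\ne0$ for all $i,j$. Let $w=\{1,0,\dots,0\}$. Then $\D_w(Q)=\D_w(P)$ if and only if $Q$ is unitarily equivalent to $P$ or to $P^T$.
\end{theorem}

\pf Suppose that the distances agree, so that $\Gamma_Q=\Gamma_P$. Here $c=c^\sharp=r=\sigma$. Both $\Phi$ and $\tilde\Phi$ are polynomials of degree $N$ in each of $z,\zeta$, and their coefficient of $z^N\zeta^N$ is that of $\Gamma_P$.

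Let $\mu$ be close to $\lambda_i$, and let $\Lambda_\mu$ be their greatest common divisor in $\C[z,\zeta]$, chosen symmetric. It has a zero $(z,\bar z)$ close to each $(\lambda_j,\bar\lambda_j)$. For $j=i$, take $z=\mu$. For $j\ne i$ there are two cases. If $Z$ or $\tilde Z$ has a pole near $\lambda_j$, then $\Omega_\mu$ has infinitely many boundary points there, and all but finitely many give zeros of $\Lambda_\mu$. Otherwise, the maximum principle gives $\sigma\|Z\|<1$ and $\sigma\|\tilde Z\|<1$ near $\lambda_j$. By Lemma \ref{omega}, $\det P_\mu$ and $\det Q_\mu$ then have the same zero $z_j$ there, and $z-z_j$ divides $\Lambda_\mu$ by (\ref{Phi}).

Every normalized limit of $\Lambda_\mu$ as $\mu\to\lambda_i$ is a symmetric divisor of $\chi(z)\chi^\sharp(\zeta)$ that vanishes at all $(\lambda_j,\bar\lambda_j)$. So it has degree $N$ in both variables. Hence $\tilde\Phi=\Phi$ for $\mu$ close to $\lambda_i$. By (\ref{Psi}), the function
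\[
\Psi=1-\sigma(g+h)+\sigma^2(a+b),\qquad s=\sigma^2,
\]
is the same for $P$ and $Q$, and so is its holomorphic extension in $(\mu,\nu)$.

Scale the eigenvectors so that $\Theta(z)=\sum_jx_jy_j^*/(z-\lambda_j)$, and likewise for $Q$. Put $R=x_iy_i^*$ and
\[
f_{ij}(\nu)=y_i^*\Theta^\sharp(\nu)x_j=\sum_k\frac{(y_i^*y_k)(x_k^*x_j)}{\nu-\bar\lambda_k}.
\]
Fix $\nu\ne\bar\lambda_i$ close to $\bar\lambda_i$, and let $\mu\to\lambda_i$. The number $\sigma^{-2}$ is the large eigenvalue of $\Theta(\mu)\Theta^\sharp(\nu)=R\Theta^\sharp(\nu)/(\mu-\lambda_i)+O(1)$. Therefore
\[
\frac{\mu-\lambda_i}{\sigma^2}\to f_{ii}(\nu),\qquad
vv^*\to\frac{R\Theta^\sharp(\nu)}{f_{ii}(\nu)},\qquad
uu^*\to\frac{\Theta^\sharp(\nu)R}{f_{ii}(\nu)},\qquad
\sigma vu^*\to\frac{R}{f_{ii}(\nu)},
\]
while $\sigma uv^*=\sigma^2\Theta^\sharp(\nu)vv^*$. The first limit shows that $\tilde f_{ii}=f_{ii}$. Expanding $T^{-1}$ and $T'^{-1}$ in powers of $s$, we obtain
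\[
\frac{\Psi-\Psi|_{z=\infty}}{\sigma^2}\to
-\frac{1}{f_{ii}(\nu)}\tr\Bigl[\Theta(z)\bigl(\Theta^\sharp(\nu)-\Theta^\sharp(\zeta)\bigr)R\bigl(\Theta^\sharp(\nu)-\Theta^\sharp(\zeta)\bigr)\Bigr].
\]
The residue at $z=\lambda_j$ determines $\bigl(f_{ij}(\nu)-f_{ij}(\zeta)\bigr)\bigl(f_{ji}(\nu)-f_{ji}(\zeta)\bigr)$. Letting $\zeta\to\infty$ gives $f_{ij}f_{ji}$, and subtraction gives $f_{ij}(\nu)f_{ji}(\zeta)+f_{ji}(\nu)f_{ij}(\zeta)$. A nonzero symmetric product of two vectors determines them up to order and scalars. So for every pair $i,j$, the function $\tilde f_{ij}$ is proportional to $f_{ij}$ or to $f_{ji}$.

The residues $(y_i^*y_k)(x_k^*x_i)$ of $f_{ii}$ are nonzero and are common to $P$ and $Q$. Dividing by them, we see that $\tilde f_{ij}$ is proportional to $f_{ij}$ exactly when columns $i$ and $j$ of the matrix
\[
C=\bigl[\tilde x_k^*\tilde x_l\,/\,x_k^*x_l\bigr]_{k,l}
\]
are proportional. This is an equivalence relation on the indices. Transposing $P$ exchanges $f_{ij}$ and $f_{ji}$, so the other alternative is also an equivalence relation. If two equivalence relations together cover all pairs, one of them has a single class.

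After transposing $P$ if necessary, $C$ therefore has rank one. It is Hermitian with positive diagonal, so $C_{kl}=\bar t_kt_l$. Replace $\tilde x_l$ by $\tilde x_l/t_l$ and $\tilde y_l$ by $\bar t_l\tilde y_l$. The right eigenvectors of $P$ and $Q$ now have the same Gram matrix. By the residues of $f_{ii}$, so do the left eigenvectors. Hence $\tilde x_l=Vx_l$ and $\tilde y_l=Uy_l$ with $U,V$ unitary, and $Q=UPV^*$. The converse is clear.\epf

\section{Examples}

\begin{example}\label{ex1}
For $\alpha,\beta\in(0,\pi/4]$, let
\[
A(\alpha,\beta)=\begin{bmatrix}0&\sec\alpha&0&1\\0&0&\sec\beta\csc\beta&0\\0&0&0&\csc\alpha\\0&0&0&0\end{bmatrix}.
\]
Take $\alpha\ne\beta$, $A=A(\alpha,\beta)$ and $B=A(\beta,\alpha)$. This pair comes from \cite{fbr}. The matrices $zI-A$ and $zI-B$ have the same singular values for all $z$, but $\|A^2\|/\|B^2\|=\cos\alpha/\cos\beta$; see \cite[Proposition 5.1]{rw}. So the distances to one prescribed eigenvalue agree for all weights. Both matrices are nonderogatory. By Theorem \ref{matrix}, the distances to two prescribed eigenvalues differ for all but finitely many ratios $\omega_1/\omega_0$.
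\end{example}

\begin{example}
Each copy of $P$ in $P\oplus P$ can be given one of the two eigenvalues. Therefore
\[
\D_w(P\oplus P,\mu_1,\mu_2)=\max_{i=1,2}\frac{s_n(P(\mu_i))}{w(|\mu_i|)} .
\]
With $A,B$ as in Example \ref{ex1}, the matrices $A\oplus A$ and $B\oplus B$ have the same distances for all weights, although their squares have different norms. Thus Theorem \ref{matrix} does not extend to geometric multiplicity two.
\end{example}

\begin{example}
One eigenvalue is insufficient even under the assumptions of Theorem \ref{classical}. Let $\mathbf b$ stand for the two consecutive entries $2,\frac12$. Let $A$ and $B$ be the $11\times11$ cyclic shifts $e_j\mapsto a_je_{j+1}$ with the sequences
\[
(\mathbf b,\mathbf b,1,1,1,1,\mathbf b,1)\qquad\text{and}\qquad(1,\mathbf b,1,1,1,1,\mathbf b,\mathbf b).
\]
Each is similar to the unweighted cyclic shift through a nonscalar diagonal matrix with entries $d_j\in\{1,2\}$. So the eigenvalues are simple. The inner products of the eigenvectors are the sums $\sum_jd_j^{\pm2}t^j$ with $t^{11}=1$. They are nonzero, because $1+t+\dots+t^{10}$ is irreducible over $\mathbb Q$.

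The transfer matrix formula for a periodic tridiagonal determinant gives
\[
\Gamma(z,\zeta,s)=\tr(M_{11}\cdots M_1)-z^{11}-\zeta^{11},\qquad
M_j=\begin{bmatrix}a_j^2+z\zeta-s&-1\\ a_j^2z\zeta&0\end{bmatrix}.
\]
The trace of a word in two $2\times2$ matrices is unchanged by reversing the word, a classical identity (see \cite{hor}). Applying it to the matrices of the blocks $\mathbf b$ and $1$ shows that $A$ and $B$ have the same singular value polynomial.

Let $E_a$ be the spectral projection of $A^*A$ for $a^2$. The product $E_{b_k}A\cdots AE_{b_1}$ is nonzero exactly when $b_1,\dots,b_k$ occur consecutively in the cyclic sequence. Such occurrences are therefore unitary invariants. The pattern $(\mathbf b,1,\mathbf b,\mathbf b)$ occurs for $A$, but neither for $B$ nor for $B^T$. By Theorem \ref{classical}, the classical distances to two prescribed eigenvalues distinguish $A$ from $B$.
\end{example}

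\section{Conclusions}

The distance to two prescribed eigenvalues was studied as an invariant of a matrix polynomial with nonsingular leading coefficient. For almost all weights, it determines a nonderogatory polynomial with irreducible singular value polynomial up to unitary equivalence and transposition. For every nonderogatory matrix, and all but finitely many ratios of the weights, it determines the singular values of all polynomials in the matrix. The examples show that this fails with one prescribed eigenvalue, and also for geometric multiplicity two. It remains open whether Theorem \ref{matrix} holds for every choice of weights. In particular, for $w=\{1,0\}$ it has been proved here only under the assumptions of Theorem \ref{classical}.

\end{document}
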